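# DFP WITH UPDATE SKIPPING AND EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, skipping updates only delays the termination of a full-memory Broyden family method on a strictly convex quadratic. We ask whether skipping is equally harmless on uniformly convex $C^2$ functions. Every member of the restricted Broyden class other than DFP converges whichever updates are skipped, and so does DFP in two variables. In three or more variables DFP can fail. For every schedule in which both skips and updates recur with bounded gaps, we construct a function, a starting point and a starting matrix for which the gradients stay bounded away from zero. The Hessian of the function is Hölder continuous and as close to the identity as we please. This settles which eventually periodic schedules guarantee convergence.

**Key words.** minimization, quasi-Newton, DFP, update skipping, exact line search, global convergence

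## 1. Introduction

Exact line searches hide the differences among quasi-Newton methods. Dixon [2] showed that with such searches the members of the Broyden family generate the same iterates, and Powell [5] showed that DFP converges on uniformly convex functions. The greater robustness of BFGS has therefore been studied mainly through inexact line searches. Byrd, Nocedal and Yuan [1] proved convergence under the Wolfe conditions for every member of the restricted Broyden class except DFP. Liu, Wang, Wen, Yuan and Zhang [4] recently showed that the exception is real: DFP with strong Wolfe steps can fail on a uniformly convex function of two variables.

There is another way to depart from the classical algorithm: keep the line searches exact, but leave the matrix unchanged at some iterations. Powell [6] studied skipping every other update, with unit steps, on quadratics. Gibson, O'Leary and Nazareth [3, Theorem 3.1] proved that with exact line searches, a Broyden family method that skips $p$ updates minimizes a strictly convex quadratic of $n$ variables in at most $n+p$ iterations. Neither the member of the family nor the position of the skips matters. We ask whether this indifference extends beyond quadratics.

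It does not. In §2 we use the method of [1] to show that every member of the restricted class other than DFP converges on uniformly convex $C^2$ functions under any schedule of skips. Our main result, in §3, is that in three or more variables DFP can fail under *every* schedule in which both skips and updates recur with bounded gaps. Skipping every other update is enough, and so is skipping every millionth. From the same starting data the method converges if it makes all of its updates or none of them.

The closest earlier work is [4], and we borrow two ideas from it. One is to prescribe the trajectory first and then realize it by adding corrections with disjoint supports to a quadratic. The other is to shrink the steps slowly by a small radial correction of the gradient. The example in [4] depends on the freedom to choose inexact step lengths, and by Powell's theorem it must. We have no such freedom, and there is no example in two variables. We must also defeat the termination theorem of [3] on a function that is nearly quadratic at the scale of the steps.

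*Notation.* Norms are Euclidean or spectral. A function $f$ is *uniformly convex* if $f\in C^2(\mathbf R^n)$ and $\nabla^2f\succeq\mu I$ for some $\mu>0$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. When discussing a single iteration we drop the subscript $k$ and replace $k+1$ by $+$.

## 2. Update Skipping in the Restricted Broyden Class

A *schedule* labels each iteration $k=0,1,\dots$ as an *update* or a *skip*. We study the method of Figure 2.1 with a fixed $\phi\in[0,1]$. As in [3], $\phi=1$ gives BFGS and $\phi=0$ gives DFP.

> Given $x_0$ and a symmetric positive definite $H_0$, repeat while $g_k\ne0$:
>
> 1. Let $x_{k+1}=x_k-\alpha_kH_kg_k$, where $\alpha_k$ minimizes $f$ on this line.
> 2. If $k$ is a skip, let $H_{k+1}=H_k$.
> 3. If $k$ is an update, let $H_{k+1}=\phi H^{BFGS}+(1-\phi)H^{DFP}$, both formed from $H_k,s_k,y_k$.

FIG. 2.1. *Broyden Class Method with Update Skipping*

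Let $B=H^{-1}$ and $\gamma=g^THg$. Since $g_+^Ts=0$, we have $y^Ts=\alpha\gamma$. Also $Bs=-\alpha g$, so the usual formulas for the inverses of the two updated matrices become

$$B^{BFGS}=B-\frac{gg^T}{\gamma}+\frac{yy^T}{y^Ts},\tag{2.1}$$

$$B^{DFP}=VBV^T+\frac{yy^T}{y^Ts}=B^{BFGS}+\frac{g_+g_+^T}{\gamma},\qquad V=I-\frac{ys^T}{y^Ts}.\tag{2.2}$$

Every update preserves positive definiteness and satisfies $H_+y=s$.

### 2.1. Convergence when Updates are Skipped

Powell's theorem [5] states that if $f$ is uniformly convex, $\phi=0$ and no update is skipped, then the iterates converge to the minimizer for all $x_0$ and $H_0$. (We count termination as convergence.) The next theorem collects the cases in which skipping does no harm. Its second part is the trace and determinant argument of [1], which is short when line searches are exact.

THEOREM 2.1. *Let $f$ be uniformly convex. The iterates of Figure 2.1 converge to the minimizer if any one of the following holds:*

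1. *There are finitely many updates.*
2. *$\phi>0$.*
3. *$n\le2$.*
4. *There are finitely many skips.*

*Proof.* On the compact initial level set, $\nabla^2f\preceq MI$ for some $M$. Hence $y^Ts\ge\mu\|s\|^2$ and $\|y\|^2\le My^Ts$. Each step reduces $f$ by at least $\mu\|s\|^2/2$, so $s_k\to0$ and $y_k\to0$. Suppose that the iterates do not converge to the minimizer. Since $f(x_k)$ decreases, $\|g_k\|$ is bounded away from zero.

1. Here $H_k$ is eventually a fixed matrix $H$, and $g_k^THg_k=-y_k^THg_k\to0$, a contradiction. We may now assume that there are infinitely many updates.

2. By (2.2), and because matrix inversion is convex and order reversing,
$$B^{BFGS}\preceq B_+\preceq B^{BFGS}+(1-\phi)g_+g_+^T/\gamma .$$
Since $\|g_+\|/\|g\|\to1$, there is a $C>0$ such that every sufficiently late update satisfies
$$\operatorname{tr}B_+\le\operatorname{tr}B+M-\frac1{C\gamma},\qquad \det B_+\ge\det B^{BFGS}=\frac{\gamma}{y^Ts}\det B .$$
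Consider the first $J$ of these updates. The first inequality shows that the final trace and $\sum1/\gamma$ are $O(J)$. By the arithmetic-geometric mean inequality, $\prod\gamma$ decreases at most exponentially in $J$. Since $y^Ts\to0$, the determinant grows faster than any exponential. This contradicts the bound on the trace.

3. The case $n=1$ is trivial. Let $n=2$ and let $k$ be an update. Both $y_k$ and $g_{k+2}$ are orthogonal to $s_{k+1}$, so they are parallel. Thus $|g_{k+2}^Ts_k|\ge(\mu/M)\|g_{k+2}\|\|s_k\|$. This is impossible for large $k$, because $g_{k+2}^Ts_k=y_{k+1}^Ts_k=o(\|s_k\|)$.

4. By part 2 we may take $\phi=0$. Apply Powell's theorem after the last skip. □

## 3. Loss of Convergence for DFP with Update Skipping

Let $r\ge2$. We call a schedule *$r$-mixed* if every $r$ consecutive iterations include both a skip and an update.

*Example.* Skipping every $r$th update gives an $r$-mixed schedule. So does updating only at every $r$th iteration.

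THEOREM 3.1. *Let $n\ge3$ and $0<\epsilon<1$, and let an $r$-mixed schedule be given. There exist $f\in C^2(\mathbf R^n)$, a point $x_0$ and a symmetric positive definite $H_0$ such that*
$$(1-\epsilon)I\preceq\nabla^2f(x)\preceq(1+\epsilon)I\quad\text{for all }x,$$
*and DFP with exact line searches and the given schedule satisfies*
$$\|g_k\|\ge(1-\epsilon)\|g_0\|>0\quad\text{for all }k.$$
*The Hessian of $f$ is globally Hölder continuous, with an exponent depending only on $r$.*

We work in $\mathbf R^3$ until §3.4. The gradients will be $g_k=x_k+p_k$, where the *perturbations* $p_k$ are ours to choose. Given a *state* $(x,p,B)$ and the next perturbation $p_+$, put $q=p_+-p$ and define the step by

$$s=-\alpha Hg,\qquad \alpha=\frac{\gamma+q^THg}{\|Hg\|^2}.\tag{3.1}$$

Then $y=s+q$ and $g_+^Ts=0$. The matrix is kept or updated by (2.2), as the schedule dictates. At the end we find a function with these gradients.

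The plan is as follows. The matrix $B$ has one very large eigenvalue, whose eigenvector nearly follows the gradient. The steps are therefore short and almost tangent to a sphere. Successive updates lengthen the steps, but a skip followed by a return step undoes this progress. Once in each such cycle we enlarge the large eigenvalue slightly, which keeps the total progress small.

### 3.1. A Single Step

For a small *scale* $h>0$, define
$$\kappa=2^{-r}/100,\qquad\eta=h^\kappa,\qquad D=(\eta^5h)^{1/2},\qquad\zeta=h/D .$$
Since $\zeta\le h^{1/4}$,

$$D^2=\eta^5h,\qquad D=\eta^5\zeta,\qquad\zeta^{1/4}\le\zeta^{2^{-r}}\le\eta^{25}.\tag{3.2}$$

The symbols $O$, $o$, $\gtrsim$ and $\asymp$ refer to $h\to0$, and $A\doteq A'$ means $A=A'(1+O(\eta^{10}))$. In each lemma the constants in the conclusions depend only on $r$ and on the constants in the hypotheses.

Let $\Lambda$ be the largest eigenvalue of $B$, and let $v$ be a unit eigenvector for it with $\lambda=v^Tg>0$. Define
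$$P=I-vv^T,\qquad E=PBP-P,\qquad u=Pg,\qquad z=Hu,$$
$$e=\frac u{\|u\|},\qquad t=v\times e,\qquad\tau=-\frac{t^Tz}{\|z\|},\qquad\ell=\|u\|+\frac{h^2}{\|u\|}.$$
Thus $e,t$ is an orthonormal basis of the plane $v^\perp$, and $\tau$ is the sine of the oriented angle from $z$ to $u$. We call the state *regular* if
$$\lambda\asymp1,\qquad\lambda^2/\Lambda=h^2(1+O(D)),\qquad E=O(\eta^{20}),\qquad\ell=O(D).$$
For a fixed such $B$, the number $\tau$ is a function $T(e)$. Directly from its definition,

$$T(-e)=T(e),\qquad T(t)=O(|T(e)|),\qquad T(\tilde e)-T(e)=O(\eta^{20}\|\tilde e-e\|).\tag{3.3}$$

LEMMA 3.2. *Take a step from a regular state, with $v^Tq=O(h)$ and $\pi:=\|Pq\|/\ell=O(\eta^{25})$. Let $m=t^Tg_+$. Then $\alpha>0$ and*

$$s=-\ell\,(e+O(\eta^{20})),\qquad v^Ts=O(\ell^2),\qquad m=\tau\ell\,(1+O(\eta^{20}))+t^Tq.\tag{3.4}$$

*If the iteration is a skip, then*

$$u_+=-\frac{h^2}{\|u\|}(1+O(\eta^{20}))\,e+m\,(t+O(|\tau|)\,e).\tag{3.5}$$

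*If it is an update and $|m|\,\|u\|/\ell\gtrsim\zeta h$, then*

$$u_+=\frac{m\|u\|}{\ell}(t+O(\eta^{20})),\qquad\tau_+=\frac{t^Tq}{\ell}+O(\eta^{20}\pi+D),\tag{3.6}$$

$$E_+=(t^TEt)\,tt^T+O(\eta^{25}),\qquad v_+=v+O(h^2/\|u\|),\tag{3.7}$$

$$\log\frac{\operatorname{tr}B_+}{\operatorname{tr}B}=\frac{2\theta}{\lambda}\,v^Tq+O(D^2),\qquad\theta:=\frac{\lambda^2}{\Lambda\gamma}\asymp\frac{h^2}{h^2+\|u\|^2}.\tag{3.8}$$

*In both cases the new state is regular provided that $\ell_+=O(D)$.*

*Proof.* We have $Hg=z+\lambda v/\Lambda$, with $z=\|u\|(e+O(\eta^{20}))$ and $\lambda/\Lambda=O(h^2)=O(D\|u\|)$. Hence
$$\gamma=u^Tz+\lambda^2/\Lambda=\ell\|u\|(1+O(\eta^{20})),\qquad q^THg=O(\eta^{25}\gamma).$$
By (3.1), $\alpha=(\ell/\|u\|)(1+O(\eta^{20}))$. This gives the formula for $s$, and $v^Ts=O(\ell h^2/\|u\|)=O(\ell^2)$. Since $t^Tg=0$, we have $m=t^Ty=\tau\|Ps\|+t^Tq$. This proves (3.4).

*Case I: a skip.* Here $v$ is unchanged and $\lambda_+=\lambda+O(D)$. The equation $g_+^THg=0$ reads $u_+^Tz=-\lambda\lambda_+/\Lambda$. Substitute $z=\|z\|(\sqrt{1-\tau^2}\,e-\tau t)$ and solve for $e^Tu_+$ to obtain (3.5).

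*Case II: an update.* Note that $1-\theta=u^Tz/\gamma=(\|u\|/\ell)(1+O(\eta^{20}))$, $y=O(\ell)$ and $y^Ts\asymp\ell^2$. Put
$$c=Vv=v+\frac\theta\lambda\,y,\qquad w=u+(1-\theta)y,\qquad N=VPBPV^T+\frac{yy^T}{y^Ts}.$$
We have the exact identities
$$B_+=N+\Lambda cc^T,\qquad g_+=\lambda c+w,\qquad s^Tw=-\alpha u^Tz+(1-\theta)\alpha\gamma=0 .$$
Here $N=O(1)$, $c-v=O(h^2/\|u\|)$ and $w=O(\|u\|)$. Therefore
$$\Lambda_+=\Lambda\|c\|^2+O(1)=\Lambda(1+O(D)),\qquad v_+=c/\|c\|+O(h^2).$$
This proves the estimate for $v_+$ and gives $\lambda_+=\lambda+O(D)$. It also gives $P_+c=O(h^2)$ and $(P_+-P)w=O(h^2)$, so that
$$u_+=Pw+O(h^2).$$
Now $t^Tw=(1-\theta)m$ and $(Ps)^Tw=-(v^Ts)(v^Tw)=O(\ell h^2)$. By hypothesis, $h^2=O(D(1-\theta)|m|)$. The formula for $u_+$ follows, and $u_+$ is orthogonal to $Ps$ up to an angle $O(D)$.

The secant condition gives $y^TH_+g_+=0$, so $y^Tz_+=O(\ell h^2)$. The planes $v^\perp$ and $v_+^\perp$ differ by an angle $O(D)$. Hence $z_+$ is orthogonal to $Py$ up to an angle $O(D)$.

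Next let $\hat s=Ps/\|Ps\|$ and $\hat t=v\times\hat s=-t+O(\eta^{20})$. We have $Py=Ps+O(\pi\ell)$ and $y^Ts=\|Ps\|^2(1+O(\pi+D))$. Thus $PVP=\hat t\hat t^T+O(\pi+D)$, and
$$P_+B_+P_+=PNP+O(D)=P+(\hat t^TE\hat t)\,\hat t\hat t^T+O(\pi+D).$$
This proves (3.7). In particular the angle from $z_+$ to $u_+$ is small. By the two orthogonality relations, it equals the angle from $Py$ to $Ps$ up to $O(D)$. Therefore
$$\tau_+=\frac{v^T(Pq\times Ps)}{\|Py\|\|Ps\|}+O(D)=\frac{t^Tq}\ell+O(\eta^{20}\pi+D).$$

Finally, (2.1) and (2.2) give
$$\operatorname{tr}B_+-\operatorname{tr}B=(\|g_+\|^2-\|g\|^2)/\gamma+O(1).$$
Since $\|g_+\|^2-\|g\|^2=2g_+^Tq-\|y\|^2=2\lambda v^Tq+O(D^2)$ and $\operatorname{tr}B=\Lambda+O(1)$, we obtain (3.8). □

During a run of skips the iterates move back and forth. The next lemma describes the effect of perturbing one end of this motion.

LEMMA 3.3. *Consider a regular state with $\tau=O(\zeta/\eta)$. Suppose that either $\|u\|\asymp h$ and $0\le b<r$, or $\|u\|=O(h)$ and $b=1$. Let $\sigma$ and $\delta$ satisfy*
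$$|\sigma|\gtrsim\zeta,\qquad\sigma=O(\eta^{25}),\qquad\delta=O(h),$$
*and assume that $p=O(h)$ and $Pp=O(\eta^{20}|\sigma|\ell)$. Take steps numbered $0,\dots,b$, the first $b$ of which are skips. Let the new perturbations be $p^*,0,p^*,0,\dots$, where*
$$p^*=(\sigma-\tau)\ell\,t+\delta v .$$
*Then for $0\le i\le b$,*
$$e_i=(-1)^ie+O(|\sigma|),\qquad\ell_i=\ell(1+O(\eta^{20})),\qquad\tau_i=\tau+O(\eta^{20}|\sigma|),\qquad m_i\doteq\sigma\ell .$$
*Also $\|u_i\|\doteq\|u\|$ for even $i$, and $\|u_i\|\doteq h^2/\|u\|$ for odd $i$. If step $b$ is an update, then*

$$\|u_{b+1}\|\doteq|\sigma|\,\|u_b\|,\qquad\tau_{b+1}=\sigma-\tau+O(\eta^{19}|\sigma|+D).\tag{3.9}$$

*Proof.* We use induction on $i$. Given the estimates for $e_i$, $\ell_i$ and $\tau_i$, we have $t_i=(-1)^it+O(|\sigma|)$. Since $\tau=O(|\sigma|/\eta)$,
$$t_i^Tq_i=(\sigma-\tau)\ell+O(\eta^{19}|\sigma|\ell),$$
and (3.4) gives $m_i\doteq\sigma\ell$. If $i<b$, then $\|u_i\|=O(h)$, so $\ell\asymp h^2/\|u_i\|$. By (3.5), $e_{i+1}=-e_i+O(|\sigma|)$ and $\|u_{i+1}\|=(h^2/\|u_i\|)(1+O(\eta^{20}))$. The estimate for $\ell_{i+1}$ follows, and (3.3) gives that for $\tau_{i+1}$. Lastly $\|u_b\|\gtrsim h$, so (3.6) applies and yields (3.9). □

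We will always give $\sigma$ the sign of $\tau$ (either sign if $\tau=0$). Then

$$|\sigma-\tau|\le\max\{|\tau|-|\sigma|,\ |\sigma|\}.\tag{3.10}$$

### 3.2. A Cycle of Steps

We divide the schedule into consecutive *cycles*, each having four stages.

1. Take the next $b\ge0$ skips and the update that follows them.
2. Suppose that $b'\ge0$ skips precede the next update. Take $\lfloor b'/2\rfloor$ pairs of skips.
3. If $b'$ is odd, take nothing and put $a=1$. If $b'$ is even, take all the consecutive updates that follow, and let their number be $a-1\ge1$.
4. Take the next iteration, which is a skip, and the iteration after it.

If $a=1$, the last iteration is an update. Every cycle therefore contains at least two updates. Also $b<r$, $a\le r$, and a cycle has at most $3r$ steps.

The scale of a cycle is $h=\|x\|/\sqrt{\operatorname{tr}B}$, evaluated at its first state. We require that state to satisfy

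$$p=0,\qquad\|E\|\le\eta^{20},\qquad|\tau|\le\zeta/\eta,\qquad\tfrac12\le\rho:=\|u\|/h\le3.\tag{3.11}$$

These conditions contain no unspecified constants. All constants below thus depend only on $r$, and they do not accumulate from cycle to cycle.

The *iterates of a cycle* are the points from which its steps start. Let $Y$ and $Z$ be the first two, and let $X$ be the point from which Stage 4 starts. A prime on $h$, $Y$ or $Z$ refers to the next cycle.

PROPOSITION 3.4. *Suppose that (3.11) holds, $3/4\le\|Y\|\le1$, and $h$ is sufficiently small. For any $\xi,\omega\in[1,2]$, the perturbations in the cycle can be chosen so that the following hold.*

(i) *Every step reduces $\|x\|$, and*
$$\|Y\|-\|Y'\|\asymp\eta^5h,\qquad1-h'/h\asymp\eta^4h .$$

(ii) *The final state satisfies (3.11) with scale $h'$.*

(iii) *Every iterate of the cycle is either near or remote. A near iterate lies within $O(\eta^5h)$ of $Y$ or $Z$ and has the same perturbation as that point; here $\|Y-Z\|\asymp h$. A remote iterate lies at distance $\doteq L_j$ from $Y$ for some $1\le j\le a$. Here $L_j\gtrsim\eta^{-25}h$, and $L_j$ is $\xi^{-1}$ or $\xi^{-2}$ times a number independent of $\xi$ and $\omega$. Any two remote iterates are at distance $\gtrsim\eta^{-9}h$.*

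(iv) *The perturbations are $O(\eta^4h)$, except at certain remote iterates, called turning points, where they are $O(h/\eta)$. The point $X$ is not a turning point.*

(v) *$\|Y'-X\|=\omega h+O(\eta^4h)$. If the next cycle is constructed in the same way, then $\|Z'-X\|=h/\omega+O(\eta^4h)$ whatever its parameters.*

*Proof.* The first state is regular. Put $\sigma_j=\zeta^{2^{j-a}}$ for $1\le j\le a$. Then
$$\sigma_1\le\eta^{25},\qquad\sigma_{j+1}=\sigma_j^2,\qquad\sigma_a=\zeta .$$
Define
$$L_j=\frac{h}{\xi^{\min\{j,2\}}\,\rho^{(-1)^b}\,\sigma_j}.$$
Thus $h/L_1$ and $L_j/L_{j+1}$ are $O(\eta^{25})$, and $L_a\asymp D$.

*Stage 1.* Apply Lemma 3.3 with $|\sigma|=\xi\sigma_1$ and $\delta=(-1)^b\eta^4h$. By (3.4), the iterates lie alternately within $O(\eta^{20}h)$ of $Y$ and of $Z$, with perturbations $0$ and $p^*=O(\eta^4h)$. After the update, $\|u\|\doteq h^2/L_1$. If $a\ge2$, then $\sigma_1\ge\sqrt\zeta$, and (3.9) gives $|\tau|\doteq\xi\sigma_1$. If $a=1$, then (3.9) and (3.10) give $|\tau|\le\zeta/\eta-\zeta/2$.

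*Stage 2.* Each pair of skips will turn $u$ through a small angle and change little else. The purpose of the turn is to keep the iterates apart.

At the start of a pair, $\|u\|\asymp\sigma_1h$, $\ell\asymp h/\sigma_1$ and $\tau=O(\sigma_1+\zeta/\eta)$. In particular $\tau\ell=O(h/\eta)$. For $|\nu|\le h$, change the perturbation by $q=(\nu-\tau\ell)t$ in the first step and by $-q$ in the second. The intermediate iterate is a turning point; we mark its quantities with a tilde. From (3.3)–(3.5) we get, in order,
$$m=\nu+O(\eta^{19}h),\qquad\tilde e=-e+O(\sigma_1),\qquad\|\tilde u\|=\frac{h^2}{\|u\|}(1+O(\eta^{20})),$$
$$\tilde\tau=\tau+O(\eta^{20}\sigma_1),\qquad\tilde m=\nu+O(\eta^{19}h).$$
Let $\psi=\eta^{-9}\sigma_1\le\eta^{16}$. Since $\tilde m$ is continuous in $\nu$, we can choose $\nu$ so that $\tilde m=-\psi\|u\|$. By (3.5), the pair replaces $u$ by
$$-\|u\|\big((1+O(\eta^{20}))\tilde e+\psi\tilde t\,\big).$$
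Thus $\|u\|$ changes by a factor $1+O(\eta^{20})$, and $e$ turns through the angle $\psi(1+o(1))$. By (3.3), $\tau$ changes by $O(\eta^{11}\sigma_1)$. After all the pairs we therefore still have $\|u\|\doteq h^2/L_1$, with $|\tau|\doteq\xi\sigma_1$ if $a\ge2$ and $|\tau|\le\zeta/\eta$ if $a=1$.

Over a pair, $p$ is unchanged, $u$ changes by $O(\eta^{25}h)$, and $v^Tx$ changes by $O(D^2)$. So the pair ends at a near iterate.

Now consider the turning points of this stage together with the endpoint of the first step after it. They are reached by steps of length $\doteq L_1$ from points within $O(\eta^5h)$ of one another. The projections of these steps on $v^\perp$ have directions $-He$, which differ pairwise by angles $\asymp\psi$. These points are therefore at mutual distances $\gtrsim\psi L_1\asymp\eta^{-9}h$.

*Stage 3.* Number these updates $j=2,\dots,a$, and use $q=\sigma_j\ell\,t$ in update $j$. We claim that before update $j$,
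$$\|u\|\doteq h^2/L_{j-1},\qquad|\tau|\doteq\begin{cases}\xi\sigma_1,&j=2,\\ \sigma_{j-1},&j>2.\end{cases}$$
This holds for $j=2$. Given the claim for $j$, we have $\sigma_j=O(\eta^{25}|\tau|)$, so $m\doteq\tau\ell$. Then (3.6) gives
$$\|u_+\|\doteq|\tau|\,\|u\|\doteq h^2/L_j,\qquad\tau_+=\sigma_j+O(\eta^{20}\sigma_j+D).$$
If $j<a$, then $\sigma_j\ge\sqrt\zeta$ and $\tau_+\doteq\sigma_j$, which continues the induction. If $j=a$, then $\tau_+=O(\zeta)$. Update $j$ has step length $\doteq L_{j-1}$, and it changes the perturbation by $O(\sigma_jL_{j-1})=O(\eta^{25}h)$.

*Stage 4.* Now $\|u\|\asymp\zeta h$, $\ell\doteq L_a\asymp D$ and $|\tau|\le\zeta/\eta$. The vector $v$ has moved by $O(D)$ since the start of the cycle, so $p=O(\eta^4h)$ and $Pp=O(\eta^{25}h)$. Apply Lemma 3.3 with one initial skip, $\delta=0$, and $|\sigma|=\omega\|u\|/h\asymp\zeta$. The intermediate iterate is a turning point, with perturbation $O(\zeta D/\eta)=O(h/\eta)$.

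If the last iteration is an update, then (3.9) and (3.10) show that the final state satisfies

$$\|u\|\doteq\omega h,\qquad\zeta/\eta-|\tau|\gtrsim\zeta.\tag{3.12}$$

If it is a skip, then $a\ge2$. In that step $\tau=O(\zeta)$, $|m|\doteq\omega h$ and $h^2/\|u\|=O(\zeta h)$. By (3.5), $\|u_+\|\doteq\omega h$ and $e_+=\pm t+O(\zeta)$. By (3.3), $\tau_+=O(\zeta)$. So (3.12) holds again.

Parts (iii) and (iv) follow from the four stages. We turn to the others.

(i) In every step $p_+=O(\eta^4\ell)$, so
$$\|x\|^2-\|x_+\|^2=\|s\|^2+2p_+^Ts\asymp\ell^2 .$$
The longest steps have $\ell\asymp D$, which gives the first estimate. In the update of Stage 1, $\theta\asymp1$ and $v^Tq=\eta^4h$. In every other update $v^Tq=0$. Since $D^2=\eta^5h$, (3.8) shows that $\log\operatorname{tr}B$ increases by $\asymp\eta^4h$ over the cycle. This gives the second estimate.

(ii) Let $t^{(1)}$ be the vector $t$ at the first update. At the second update $e=\pm t^{(1)}+O(\eta^{16})$, so $t^Tt^{(1)}=O(\eta^{16})$. Two applications of (3.7) give $E=O(\eta^{25})$, and later updates in the cycle preserve this estimate. Replacing $h$ by $h'$ changes the bounds in (3.11) by factors $1+O(h)$. Since $h\zeta/\eta=o(\zeta)$, (3.12) gives the remaining inequalities. The final perturbation is zero by construction.

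(v) At $X$ we have $X=\lambda v+u-p=\lambda v+O(\eta^4h)$. Write $Y'=\lambda'v'+u'$ for the final state. By (3.7), $v'=v+O(\zeta h)$. By (i), $\lambda'=\|Y'\|+O(h^2)=\lambda+O(\eta^4h)$. Hence
$$Y'-X=u'+O(\eta^4h).$$
Adding the next step, given by (3.4), yields $Z'-X=-h^2u'/\|u'\|^2+O(\eta^4h)$. Now use (3.12). □

We start the first cycle from
$$x_0=\big(h_0,\,0,\,(1-h_0^2)^{1/2}\big)^T,\qquad p_0=0,\qquad B_0=\operatorname{diag}(1,\,1,\,h_0^{-2}-2).$$
This state has scale $h_0$ and satisfies (3.11). Let $h_i$ and $\eta_i$ belong to cycle $i$. By (i), the decrease of $\|x\|$ over any number of cycles is at most a constant times

$$\sum_i\eta_i^5h_i\asymp\sum_ih_i^{\kappa-1}(h_i-h_{i+1})\le\int_0^{h_0}h^{\kappa-1}\,dh=\frac{\eta_0}\kappa.\tag{3.13}$$

For small $h_0$ the condition $\|x\|\ge3/4$ is therefore never violated. The construction continues forever, whatever parameters $\xi$ and $\omega$ are chosen, and (i) shows that $h_i$ decreases to zero.

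### 3.3. Separation of the Iterates

To realize the perturbations by a function, we need room around the iterates. In each cycle, place a closed ball of radius $\eta^{-2}h$ around each turning point. Place a closed ball of radius $\eta^3h$ around $Y$, around $Z$, and around each remaining remote iterate.

PROPOSITION 3.5. *If $h_0$ is sufficiently small, the parameters $\xi$ and $\omega$ of the cycles can be chosen so that all these balls are disjoint.*

*Proof.* Balls of the same cycle are disjoint by Proposition 3.4(iii). For $i<j$, call cycle $i$ *recent* for cycle $j$ if $j-i\le K\eta_i^{-7}$, and *very recent* if $j-i\le K\eta_i^{-2}$.

By Proposition 3.4(i), the scale changes by a factor $1+o(1)$ over $K\eta_i^{-7}$ cycles, and each of them reduces $\|x\|$ by $\asymp\eta_i^5h_i$. We can therefore fix $K$, depending only on $r$, with the following properties. If $i$ is not recent for $j$, the norms of their iterates differ by more than $2\eta_i^{-2}h_i$. If $i$ is not very recent for $j$, they differ by more than $2\eta_i^3h_i$.

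Both radii decrease from cycle to cycle. So only recent cycles matter, and for two balls of the smaller kind only very recent cycles matter. For a given cycle these contain $O(\eta^{-7})$ and $O(\eta^{-2})$ iterates respectively.

*The choice of $\xi$.* For every iterate $x$ of a recent cycle and every $l\le a$, we require
$$\big|\,\|x-Y\|/L_l-1\,\big|\ge\eta^9 .$$
Each requirement excludes a set of $\xi\in[1,2]$ of measure $O(\eta^9)$. The total is $O(\eta^2)$, so a choice exists. With Proposition 3.4(iii), it gives the following property.

(∗) *A remote iterate is at distance at least $\eta^{-8}h$ from every other iterate of its own cycle and of the cycles recent for it.*

Thus its ball misses all earlier balls.

*The choice of $\omega$.* For every iterate $x$ of a cycle that is very recent for the next cycle, we require both $\omega h$ and $h/\omega$ to differ from $\|x-X\|$ by at least $4\eta^3h$. We impose this only when $x$ is not a turning point, so all such $x$ are known before $\omega$ is used. Each requirement excludes a set of measure $O(\eta^3)$, and the total is $O(\eta)$. By Proposition 3.4(v), the balls around $Y'$ and $Z'$ then miss all earlier balls of the smaller kind.

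It remains to compare a turning point of cycle $i$ with the points $Y_j$ and $Z_j$ of a later cycle for which $i$ is recent. Let $l$ be the last of the cycles $i,\dots,j-1$ in which $X$ is remote, or let $l=i$ if there is none. By (∗), $X_l$ is at distance at least $\eta_l^{-8}h_l$ from the turning point. In the cycles strictly between $l$ and $j$, the point $X$ is near. By Proposition 3.4(iii) and (v), $Y_j$ and $Z_j$ lie within $O((j-l)h_l)=O(\eta_l^{-7}h_l)$ of $X_l$. These balls are therefore disjoint as well. □

### 3.4. Construction of the Function

*Proof of Theorem 3.1.* Enumerate the balls of Proposition 3.5. Let $\bar x_j$ and $R_j$ be the center and radius of ball $j$, and let $\bar p_j$ be the perturbation at its center. Take a smooth function $\chi$, supported in the unit ball and equal to one on the ball of radius $1/2$. As in [4], define
$$f(x)=\tfrac12\|x\|^2+\sum_j\chi\!\left(\frac{x-\bar x_j}{R_j}\right)\bar p_j^{\,T}(x-\bar x_j).$$

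Consider a term from a cycle of scale $h$. By Proposition 3.4(iv), $\|\bar p_j\|=O(\eta R_j)$. The term therefore has $C^2$ norm $O(\eta)$ and third derivatives $O(\eta/R_j)$. Put $\beta=\kappa/4$. Since $R_j\ge h^2$, its Hessian has $\beta$-Hölder seminorm $O(\eta R_j^{-\beta})=O(\eta^{1/2})$.

The supports are disjoint and these bounds tend to zero. Hence the series converges in $C^{2,\beta}$, and $\nabla^2f=I+O(\eta_0)$ everywhere.

By Proposition 3.4(iii), each iterate lies in the interior of the inner half of a ball whose center has the same perturbation. So $\nabla f(x_k)=x_k+p_k=g_k$. Since $f$ is strictly convex and $g_{k+1}^Ts_k=0$, each step (3.1) is the exact line search step. The sequence we have built is thus the DFP sequence for $f$, $x_0$ and $H_0=B_0^{-1}$ under the given schedule.

We have $\|g_0\|=1$, and (3.13) gives $\|g_k\|\ge1-O(\eta_0)$. Taking $h_0$ small proves the theorem for $n=3$. For $n>3$, add half the sum of the squares of the other variables, start them at zero, and extend $H_0$ by an identity block. □

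*Remark.* The matrix $H_0$ is ill-conditioned and depends on $\epsilon$ and $r$. The substitution $x=H_0^{1/2}\tilde x$ gives a uniformly convex example with starting matrix $I$, although its Hessian is no longer close to the identity.

Combining the two theorems gives a complete answer for eventually periodic schedules.

COROLLARY 3.6. *Fix $n$, $\phi\in[0,1]$ and an eventually periodic schedule. The method of Figure 2.1 fails to converge to the minimizer for some uniformly convex $f$ and some $x_0,H_0$ if and only if $\phi=0$, $n\ge3$, and the schedule has infinitely many skips and infinitely many updates.*

*Proof.* The conditions are necessary by Theorem 2.1. An eventually periodic schedule with infinitely many iterations of each kind is $r$-mixed for some $r$, so they are sufficient by Theorem 3.1. □

## 4. Conclusions

On quadratics, every member of the Broyden family has the same termination guarantee under update skipping. On uniformly convex functions, skipping separates DFP from the rest of the restricted class even though all line searches are exact. In three or more variables, every schedule that mixes skips and updates with bounded gaps allows DFP to fail, while no schedule can make BFGS fail.

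Two questions remain. Our Hölder exponent is small, and we do not know whether a Lipschitz Hessian restores the convergence of DFP with skipping. We also have not treated schedules with infinitely many skips and updates whose gaps are unbounded.
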